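# Sharp Gap-Free Majorization Bounds for the Block Lanczos Method and a Lower Bound for Subspace Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact worst case, in the sense of weak majorization, of the relative errors of the $p$ largest Ritz values in the block Lanczos method with block size $p$. The worst case is taken over Hermitian matrices with $\lambda_p>\lambda_{\min}$. The number $k$ of steps and the initial principal angles $\Theta<\pi/2$ are prescribed, but the spectral gap is not. The Rayleigh–Ritz majorization bounds hold with $\Theta$ replaced by the angles $\Theta_k$ defined by $T_{2k+1}(\sec\Theta_k)=\sec\Theta$, and an example attains them in all components for every $k$, $p$, and $\Theta$. Subspace iterations with one polynomial filter are slower. For $p\ge16$ and $k\ge50p$, a degree of order $k\log p$ is necessary and sufficient for them to match the tangent bound for all matrices and initial subspaces.

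**Key words.** Majorization, principal angles, Ritz values, block Lanczos method, subspace iterations, lower bounds, operator monotone functions, Horn inequalities.

## 1. Introduction

Let $A$ be Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_n=\lambda_{\min}$, and let $\mathcal X$ be an invariant subspace corresponding to $\lambda=[\lambda_1,\dots,\lambda_p]$. Given a $p$-dimensional subspace $\mathcal X_0$, the block Lanczos method approximates $\lambda$ by the vector $\mu$ of the $p$ largest Ritz values on
$$\mathcal K_{k+1}=\mathcal X_0+A\mathcal X_0+\dots+A^k\mathcal X_0 .$$
Knyazev and Argentati [9, Theorem 2.5] bound the error using all the principal angles $\Theta=\Theta(\mathcal X,\mathcal X_0)$:
$$\frac{\lambda-\mu}{\mu-\lambda_{\min}}\prec_w[\sigma_p^*(k),\dots,\sigma_1^*(k)]\tan^2\Theta . \tag{1.1}$$
Here $\sigma_i^*(k)=T_k\big((1+\xi_i)/(1-\xi_i)\big)^{-2}$, $\xi_i=(\lambda_i-\lambda_{p+1})/(\lambda_i-\lambda_{\min})$, and $T_k$ is the Chebyshev polynomial. Their proof compares $\mathcal K_{k+1}$ with a subspace iterate $f(A)\mathcal X_0$. It uses the fact that one polynomial $f$ minimizes all $p$ multipliers at once.

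As the gaps $\xi_i$ close, (1.1) ceases to predict any progress. We ask what the best majorization bound is in that situation, and whether one polynomial can still deliver it. Section 2 answers the first question exactly: the right-hand side can be replaced by
$$\sinh^2\frac{\operatorname{arsinh}\tan\Theta}{2k+1},$$
and no partial sum of this vector can be reduced. Section 3 answers the second question negatively for large $p$ and $k$. A single polynomial, even one chosen with full knowledge of $A$ and $\mathcal X_0$, may lose a factor of order $\log p$ in the degree. This order is exact.

The later cluster bounds of Li and Zhang [13] and the majorization bounds of Zhou, Argentati, Knyazev, and Neymeyr [18] also have gap-dependent factors. So do the bounds of Drineas et al. [3] for arbitrary starting blocks, and those of Massey [14], who uses the nearest available gaps. Gap-free bounds for random starts are due to Kuczyński and Woźniakowski [11] for $p=1$, and to Musco and Musco [15] and Tropp [16] for blocks. Our polynomial $q$ below is the one used in [2, 11], and for $p=1$ our upper bound is essentially known from that work. Li [12] shows that the classical single-vector rate is sharp. We know of no earlier exact gap-free bound involving all the angles.

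## 2. Gap-Free Convergence Rate Bounds for the Block Lanczos Method

Eigenvalues and angles are ordered decreasingly, and operations on vectors are componentwise. We write $\Lambda(\cdot)$ for the vector of eigenvalues. The relation $x\prec_w y$ means that, for each $m$, the sum of the $m$ largest components of $x$ is at most the corresponding sum for $y$. Increasing convex functions preserve this relation [1, Chapter II]. Three other results that we quote are stated in section 4.

Our standing assumptions are
$$\dim\mathcal X_0=\dim\mathcal X=p,\qquad \Theta=[\theta_1,\dots,\theta_p]<\pi/2,\qquad \lambda_p>\lambda_{\min}. \tag{2.1}$$
The case $\lambda_p=\lambda_{p+1}$ is allowed. Put $N=2k+1$ and $a_i=\operatorname{arsinh}\tan\theta_i$. We define $\Theta_k=[\theta_{k,1},\dots,\theta_{k,p}]$ in $[0,\pi/2)^p$ by $T_N(\sec\Theta_k)=\sec\Theta$, that is,
$$\sec\theta_{k,i}=\cosh(a_i/N),\qquad \tan\theta_{k,i}=\sinh(a_i/N). \tag{2.2}$$

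In the proofs we shift $A$ so that $\lambda_{\min}=0$. In an eigenvector basis, $A=L\oplus A_\perp$ with $L=\operatorname{diag}\lambda$, and $\mathcal X_0$ is the range of a matrix $Y=\left[\begin{smallmatrix}I\\T\end{smallmatrix}\right]$. The matrices $G=T^HT$ and $B=Y^HY=I+G$ satisfy $\Lambda(G)=\tan^2\Theta$ and $\Lambda(B)=\sec^2\Theta$.

The argument has three stages. We bound $\mu$ from below by the eigenvalues of a $p\times p$ nonlinear problem. We then prove a determinant inequality for that problem. Finally, we apply this inequality to compressions of the problem.

Let $U_{2k}$ be the Chebyshev polynomial of the second kind. The polynomials $q(x)=U_{2k}(\sqrt x)$, of degree $k$, and $\chi(x)=T_N^2(\sqrt x)$ satisfy
$$(x-1)q^2(x)=\chi(x)-1 . \tag{2.3}$$
The zeros of $\chi$ are
$$t_j=\cos^2\frac{(2j-1)\pi}{2N},\qquad 1>t_1>\dots>t_{k+1}=0,$$
and $\chi(x)=4^{2k}x\prod_{j\le k}(x-t_j)^2$. Set $\varphi(x)=\chi(x)$ for $x>t_1$ and $\varphi(x)=0$ otherwise. On $(0,\infty)$ the function $\varphi$ is continuously differentiable and $\varphi(x)/x$ is nondecreasing. In particular, $x\varphi'(x)\ge\varphi(x)$. Let $h:(0,\infty)\to(t_1,\infty)$ be the inverse of $\varphi$, so that $h(\sec^2\Theta)=\sec^2\Theta_k$.

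For any positive diagonal $L$ and any positive definite $B$ of the same order, put
$$F(\nu)=\varphi(L/\nu)-B,\qquad \nu>0 .$$
The $i$th eigenvalue of $B^{-1/2}\varphi(L/\nu)B^{-1/2}$ decreases continuously from $\infty$ to $0$ as $\nu$ grows, and strictly so while it is positive. It therefore equals one at a unique point $\nu_i=\nu_i(L,B)$, and $\nu_1\ge\nu_2\ge\cdots$. By the law of inertia,
$$\text{the $i$th eigenvalue of $F(\nu)$ has the sign of $\nu_i-\nu$.} \tag{2.4}$$
Each $\nu_i$ is nondecreasing in the entries of $L$ and homogeneous of degree one in $L$. Hence $\log\nu_i$ is a Lipschitz function of the logarithms of these entries.

**Lemma 2.1.** *Under (2.1), $\mu_i\ge\nu_i(L,B)$ for $i=1,\dots,p$.*

*Proof.* The columns of $Z=q(A/\nu)Y$ lie in $\mathcal K_{k+1}$. By (2.3), and since $\chi\ge\varphi\ge0$ on $[0,\infty)$,
$$Z^H(A/\nu-I)Z=\chi(L/\nu)+T^H\chi(A_\perp/\nu)T-B\ge F(\nu).$$
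If $\nu<\nu_i$, the right-hand side has at least $i$ positive eigenvalues, so $\mu_i>\nu$. □

The polynomial in this proof changes with $\nu$. As a result, the eigenvectors of $F$ have no evident orthogonality. The next lemma supplies a substitute. We write $R[y,y']$ for the divided difference, with $R[y,y]=R'(y)$.

**Lemma 2.2.** *Let $c\ge1$ and $R_c(y)=\varphi(c\,h(y))$. For any positive $y_1,\dots,y_r$, the matrix with entries $R_c[y_i,y_l]$ is positive semidefinite.*

*Proof.* Let $\zeta$ range over the half-strip $\operatorname{Re}\zeta>0$, $0<\operatorname{Im}\zeta<\pi/N$, and put $x=\cosh^2(\zeta/2)$. Since $|x|-|x-1|=\cos\operatorname{Im}\zeta$, the half-strip is mapped conformally onto
$$\Omega=\{x:\ \operatorname{Im}x>0,\ \ |x|-|x-1|>\cos(\pi/N)\}.$$
As $\chi(x)=\cosh^2(N\zeta/2)$, the polynomial $\chi$ maps $\Omega$ conformally onto the upper half-plane. The inverse map extends continuously to $(0,\infty)$, where it equals $h$.

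The inequality $|cx-1|\le|x-1|+(c-1)|x|$ shows that $c\,\Omega\subseteq\Omega$. Thus $R_c$ extends to an analytic map of the upper half-plane into itself. By Loewner's theorem [1, Chapter V], $R_c$ is operator monotone on $(0,\infty)$ and its divided difference matrices are positive semidefinite. □

**Lemma 2.3.** *For every positive diagonal $L$ and positive definite $B$,*
$$\det L\le\det h(B)\,\prod_i\nu_i(L,B).$$

*Proof.* Equality holds if $L$ is a multiple of $I$. We reach this case by raising the smallest entries of $L$. Let $L_\tau$ be diagonal with entries $\max\{L_{jj},e^\tau\}$, and let $u_i(\tau)=\log\nu_i(L_\tau,B)$. These functions are Lipschitz, so it suffices to prove that, almost everywhere,
$$\sum_iu_i'(\tau)\le\frac{d}{d\tau}\log\det L_\tau=\operatorname{rank}P. \tag{2.5}$$
Here $P$ is the projector onto the coordinates with $L_{jj}<e^\tau$. Fix $\tau$ at which all $u_i$ are differentiable and $e^\tau$ is not an entry of $L$.

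The matrix $\Phi(u,\tau)=\varphi(e^{-u}L_\tau)-B$ has partial derivatives $\partial_u\Phi=-W(u)$ and $\partial_\tau\Phi=PW(u)$, where
$$W(u)=e^{-u}L_\tau\,\varphi'(e^{-u}L_\tau).$$
Suppose that $u=u_i(\tau)$ exactly for $i=s+1,\dots,s+m$. By (2.4), the kernel of $\Phi(u,\tau)$ has dimension $m$. If the columns of $V$ are an orthonormal basis of it, then
$$V^HWV\ge V^H\varphi(e^{-u}L_\tau)V=V^HBV>0 .$$
The $(s+l)$th eigenvalue of $\Phi(u_{s+l}(\tau+\epsilon),\tau+\epsilon)$ vanishes for all $\epsilon$. First-order perturbation theory, as $\epsilon\downarrow0$, shows that the $l$th eigenvalue of $V^H(PW-u_{s+l}'W)V$ is zero. So $u'_{s+1},\dots,u'_{s+m}$ are the eigenvalues of the pencil $(V^HPWV,\,V^HWV)$. Choosing a $W$-orthonormal basis of each kernel, we obtain vectors $v_i\in\ker\Phi(u_i,\tau)$ with
$$\sum_iu_i'=\sum_iv_i^HPW(u_i)v_i=\sum_i\omega_i\|Pv_i\|^2,\qquad \omega_i=x_i\varphi'(x_i),\quad x_i=e^{\tau-u_i}.$$

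Indices with $x_i\le t_1$ have $\omega_i=0$, and we discard them. For the others, put $y_i=\varphi(x_i)>0$ and $z_i=\omega_i^{1/2}v_i$. Let $R(y)$ be diagonal with entries $R_{c_j}(y)$, where $c_j=e^{-\tau}(L_\tau)_{jj}\ge1$. Then $R(y_i)z_i=Bz_i$ and $W(u_i)=\omega_iR'(y_i)$. It follows that
$$z_i^HR[y_i,y_l]\,z_l=\delta_{il}. \tag{2.6}$$
Indeed, if $y_i\ne y_l$, then $z_i^H(R(y_i)-R(y_l))z_l=z_i^H(B-B)z_l=0$. If $y_i=y_l$, then $u_i=u_l$ and (2.6) is our normalization.

Expanding (2.6) over the coordinates $j$ writes the identity matrix as a sum of matrices, each positive semidefinite by Lemma 2.2. The coordinates selected by $P$ have $c_j=1$ and $R_1(y)=y$, so together they contribute the Gram matrix of the vectors $Pz_i$. This Gram matrix is therefore at most $I$. Its rank is at most $\operatorname{rank}P$, and hence so is its trace $\sum_i\|Pz_i\|^2$. This is (2.5). □

We now pass from the determinant to the individual Ritz values. Compressing to a subspace in an intersection of Schubert varieties is the standard way to prove Horn inequalities [4]; see [17] for a recent general treatment. Here one of the flags has to be built from the nonlinear problem.

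**Theorem 2.4.** *Assume (2.1) and let $C=\operatorname{diag}\cos\Theta_k$. There is a unitary $p\times p$ matrix $Q$ such that*
$$\mu-\lambda_{\min}\ \ge\ \Lambda\big(C\,Q^H\operatorname{diag}(\lambda-\lambda_{\min})\,Q\,C\big).$$

*Proof.* Let $\{i_l\}$, $\{j_l\}$, $\{m_l\}$, $l=1,\dots,r$, be an intersecting triple, as defined in section 4. We claim that
$$\prod_l\lambda_{i_l}\le\prod_l\nu_{p+1-j_l}\ \prod_l\sec^2\theta_{k,p+1-m_l}. \tag{2.7}$$
We use three flags in $\mathbb C^p$. Let $\mathcal E_i$ be spanned by the first $i$ coordinate vectors. Let $\mathcal G_m$ be spanned by eigenvectors of $B$ for its $m$ smallest eigenvalues.

For the remaining flag, fix $c>1$ and put $F_j=F(c\nu_{p+1-j})$. Then $F_1\ge\dots\ge F_p$, and $F_j$ has at least $j$ negative eigenvalues. We construct $\mathcal F_1\subset\dots\subset\mathcal F_p$ such that $\dim\mathcal F_j=j$ and $F_j$ is negative definite on $\mathcal F_j$. Given $\mathcal F_{j-1}$, the form $F_j$ is negative definite on it. By the law of inertia, $F_j$ is also negative on some vector in the $F_j$-orthogonal complement of $\mathcal F_{j-1}$. Adjoining this vector gives $\mathcal F_j$.

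Since the triple is intersecting, some $r$-dimensional subspace meets each of $\mathcal E_{i_l}$, $\mathcal F_{j_l}$, $\mathcal G_{m_l}$ in dimension at least $l$, for all $l$. Choose an orthonormal basis $V=[v_1,\dots,v_r]$ of it with $v_l\in\mathcal E_{i_l}$. Set $\hat L=\operatorname{diag}(\lambda_{i_1},\dots,\lambda_{i_r})$ and $\hat B=V^HBV$.

Let $P_i$ be the orthogonal projector onto $\mathcal E_i$. The matrix $V^HP_iV\ge0$ fixes the $l$th coordinate vector whenever $i_l\le i$, so it dominates the projector onto these coordinates. Since $\varphi(L/\nu)$ is a nonnegative combination of the $P_i$, we obtain $V^H\varphi(L/\nu)V\ge\varphi(\hat L/\nu)$. Thus
$$\varphi(\hat L/\nu)-\hat B\le V^HF(\nu)V\qquad\text{for all }\nu>0 .$$
At $\nu=c\nu_{p+1-j_l}$ the right-hand side has at least $l$ negative eigenvalues. By (2.4), $\nu_{r+1-l}(\hat L,\hat B)<c\nu_{p+1-j_l}$. By the minimax principle, the $l$th smallest eigenvalue of $\hat B$ is at most $\sec^2\theta_{p+1-m_l}$. Applying Lemma 2.3 to $(\hat L,\hat B)$ and letting $c\downarrow1$ proves (2.7).

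By (2.7) and Theorem 4.1, there are Hermitian matrices $H_1,H_2,H_3$ with $H_1+H_2+H_3\le0$ whose eigenvalues, up to order, are $\log\lambda$, $\log\cos^2\Theta_k$, and $-\log[\nu_1,\dots,\nu_p]$. Hence, by Lemma 2.1,
$$\exp\Lambda(H_1+H_2)\le[\nu_1,\dots,\nu_p]\le\mu .$$
Theorem 4.2 writes the left-hand side as $\Lambda(CQ^HLQC)$ with $Q$ unitary. □

Theorem 2.4 says that $k$ Lanczos steps do at least as well as the Rayleigh–Ritz method for a model matrix on a subspace with angles $\Theta_k$. Known Rayleigh–Ritz bounds therefore carry over.

**Corollary 2.5.** *Under (2.1),*
$$0\le\lambda-\mu\prec_w(\lambda-\lambda_{\min})\sin^2\Theta_k, \tag{2.8}$$
$$0\le\log\frac{\lambda-\lambda_{\min}}{\mu-\lambda_{\min}}\prec_w\log(1+\tan^2\Theta_k), \tag{2.9}$$
$$0\le\frac{\lambda-\mu}{\mu-\lambda_{\min}}\prec_w\tan^2\Theta_k . \tag{2.10}$$

*Proof.* The vector $\Lambda(CQ^HLQC)$ consists of the Ritz values of the $2p\times2p$ matrix $L\oplus0$ on the range of $\left[\begin{smallmatrix}QC\\ \operatorname{diag}\sin\Theta_k\end{smallmatrix}\right]$. This range makes the angles $\Theta_k$ with $\mathbb C^p\oplus0$. Apply Theorem 4.3 and use $\Lambda(CQ^HLQC)\le\mu\le\lambda$. □

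### 2.1. An Example That Attains the Bounds

We place the unwanted eigenvalues at the points $t_j$ and choose the weights by Lagrange interpolation. Greenbaum [5] uses this device for the conjugate gradient method.

**Theorem 2.6.** *Let $k\ge0$, $p\ge1$, and a decreasing vector $\Theta\in[0,\pi/2)^p$ be given. There are a real diagonal matrix $A$ of order $p(k+2)$ with $\lambda_p>\lambda_{p+1}$, and a subspace $\mathcal X_0$ with $\Theta(\mathcal X,\mathcal X_0)=\Theta$, such that the two sides of $\prec_w$ are equal vectors in each of (2.8), (2.9), and (2.10).*

*Proof.* Let $\ell_1,\dots,\ell_{k+1}$ be the Lagrange polynomials for the nodes $t_j$. Put $\lambda_i=\sec^2\theta_{k,i}\ge1$ and
$$w_{ij}=\frac{(\lambda_i-1)\,q(\lambda_i)\,|\ell_j(\lambda_i)|}{\sqrt{1-t_j}} .$$
Define
$$A_i=\operatorname{diag}(\lambda_i,t_1,\dots,t_{k+1}),\qquad y_i=[1,\sqrt{w_{i1}},\dots,\sqrt{w_{i,k+1}}]^T .$$
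Let $A=A_1\oplus\dots\oplus A_p$, and let $\mathcal X_0$ be spanned by the $y_i$, each placed in its own block. Then $\lambda_{p+1}=t_1<1$ and $\lambda_{\min}=0$.

We have $q(t_j)=(-1)^{j-1}/\sqrt{1-t_j}$, and $\ell_j(\lambda_i)$ has the sign $(-1)^{j-1}$. Interpolating $q$ gives $q(\lambda_i)=\sum_j|\ell_j(\lambda_i)|/\sqrt{1-t_j}$. By (2.3),
$$\sum_jw_{ij}=(\lambda_i-1)q^2(\lambda_i)=\tan^2\theta_i,$$
so the angles are as required.

For any polynomial $g$ of degree at most $k$, interpolation and the Cauchy–Schwarz inequality give
$$(\lambda_i-1)|g(\lambda_i)|^2\le(\lambda_i-1)q(\lambda_i)\sum_j|\ell_j(\lambda_i)|\sqrt{1-t_j}\,|g(t_j)|^2=\sum_jw_{ij}(1-t_j)|g(t_j)|^2,$$
with equality for $g=q$. So the largest Rayleigh quotient of $A_i$ on its Krylov subspace is exactly $1$. Since $\mathcal K_{k+1}$ is the direct sum of these subspaces, $\mu=[1,\dots,1]$. The three equalities now follow from $\lambda=\sec^2\Theta_k$. □

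Consequently, for every symmetric gauge function, the largest value that it takes on the error vector in (2.10), with $k$ and $\Theta$ fixed, is its value at $\tan^2\Theta_k$.

Majorization cannot be replaced by a componentwise inequality. Suppose that only $\theta_1$ is nonzero. Keep the block $A_1$, and add to $\mathcal X_0$ exact eigenvectors with any eigenvalues $\lambda_2\ge\dots\ge\lambda_p$ in $[1,\lambda_1]$. Then $\mu=[\lambda_2,\dots,\lambda_p,1]$. The total $\log(1+\tan^2\theta_{k,1})$ in (2.9) can thus be shared among the $p$ errors in any proportions.

### 2.2. Comparison with the Gap-Dependent Bound

By convexity, $\tan^2\Theta_k\le\tan^2\Theta/(2k+1)^2$, whereas $\sigma_i^*(k)\to1$ as $\xi_i\to0$. In that limit, (2.10) improves (1.1) by a factor of at least $(2k+1)^2$. The gain is greater for large angles. For example, if $k=100$, $\xi_p=10^{-4}$, and $\tan\theta_1=10^3$, the leading component of the bound is about $7\cdot10^4$ in (1.1) and $1.4\cdot10^{-3}$ in (2.10).

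For a fixed gap and large $k$, however, (1.1) is stronger, since it decays exponentially. The two bounds are the ends of one family.

**Corollary 2.7.** *Assume (2.1) and $\lambda_p>\lambda_{p+1}>\lambda_{\min}$. For $0\le j\le k$ define angles $\Psi$ by*
$$\tan^2\Psi=[\sigma_p^*(k-j),\dots,\sigma_1^*(k-j)]\tan^2\Theta,$$
*and define $\Psi_j$ by $T_{2j+1}(\sec\Psi_j)=\sec\Psi$. Then (2.9) and (2.10) hold with $\Psi_j$ in place of $\Theta_k$.*

*Proof.* Let $f$ be the Chebyshev polynomial of degree $k-j$ for the interval $[\lambda_{\min},\lambda_{p+1}]$, and let $\Theta'=\Theta(\mathcal X,f(A)\mathcal X_0)$. As in [9, Theorem 2.1], $\tan\Theta'$ consists of the singular values of $f(A_\perp)Tf(L)^{-1}$, padded with zeros if necessary. Its leading partial products are therefore at most those of $\tan\Psi$.

The block Krylov subspace generated from $f(A)\mathcal X_0$ in $j$ steps lies in $\mathcal K_{k+1}$, so (2.9) holds with $\Theta'_j$. The function $w\mapsto\log\cosh^2\big(\operatorname{arsinh}(e^w)/(2j+1)\big)$ is increasing and convex. We may thus replace $\Theta_j'$ by $\Psi_j$, treating zero angles by continuity. Applying $e^t-1$ gives (2.10). □

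The choice $j=0$ is (1.1), and $j=k$ is (2.10).

## 3. Lower and Upper Bounds for Subspace Iterations

We now ask whether (2.10) can be reached by a subspace iterate $f(A)\mathcal X_0$, as (1.1) was. When this subspace has dimension $p$, we denote its Ritz values by $\eta$.

The obstruction is that angles of different sizes need $f$ to be small on different intervals. The following lemma limits how many such demands one polynomial can meet. Its Poisson integral argument, like the dyadic product in Theorem 3.3, is familiar from the theory of fast decreasing polynomials; see Ivanov and Totik [6].

**Lemma 3.1.** *Let $\gamma>0$, $x_j=2^{-j}$, and $\beta_j=\cosh^{-2}x_j$. If $f$ is a complex polynomial of degree at most $d$ with $f(1)=1$, then*
$$\max_{[0,\beta_j]}|f|\le e^{-\gamma x_j} \tag{3.1}$$
*holds for at most $8d/\gamma$ indices $j\ge1$.*

*Proof.* Suppose that (3.1) holds for $r$ indices. Denote the corresponding $x_j$ by $s_1<\dots<s_r$, and put $s_0=0$. Then $s_l-s_{l-1}\ge s_l/2$.

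Let $t(z)=(z+z^{-1}+2)/(4\cosh^2s_1)$. The function $z^df(t(z))$ is a polynomial, and $t(e^{-2s_1})=1$. The Poisson–Jensen inequality at $z=e^{-2s_1}$ gives
$$-2ds_1\le\int_0^{\pi/2}\log\left|f\!\left(\frac{\cos^2\alpha}{\cosh^2s_1}\right)\right|d\omega,\qquad d\omega=\frac2\pi\,\frac{\sinh s_1\cosh s_1}{\cosh^2s_1-\cos^2\alpha}\,d\alpha .$$
The measure of $[\alpha,\pi/2]$ is $\frac2\pi\arctan(\tanh s_1\cot\alpha)$. Let $E_l$ be the set where the argument of $f$ is at most $\cosh^{-2}s_l$. Since $s_l\le1/2$,
$$\omega(E_l)=\frac2\pi\arcsin\frac{\sinh s_1}{\sinh s_l}\ge\frac{s_1}{2s_l}.$$
By (3.1), the integrand is at most $-\gamma\sum_l(s_l-s_{l-1})\mathbf 1_{E_l}$. Hence $-2ds_1\le-\gamma rs_1/4$, which is the claim. □

**Theorem 3.2.** *Let $d\ge p\ge16$ and $J=\lfloor\log_4p\rfloor-1$. There are a real diagonal matrix $A$ with $\lambda_1=\dots=\lambda_p=1>\lambda_{p+1}$ and $\lambda_{\min}=0$, and a subspace $\mathcal X_0$ satisfying (2.1), with the following properties. For every complex polynomial $f$ of degree at most $d$ with $\dim f(A)\mathcal X_0=p$,*
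$$\sum_i(1-\eta_i)\ge\frac J8 . \tag{3.2}$$
*For the block Lanczos method and every $k\ge0$,*
$$\sum_i(1-\mu_i)\le\sum_i\tan^2\theta_{k,i}\le4J\sinh^2\frac{16d}{(2k+1)J}. \tag{3.3}$$

*Proof.* Put $\gamma=16d/J$. For $j=1,\dots,J$, let $A_j$ be diagonal, with the entry $1$ followed by the $d+1$ zeros of $T_{d+1}(2t/\beta_j-1)$. Let $y_j$ have first component $1$ and all other components equal to $\sinh(2\gamma x_j)/\sqrt{d+1}$.

Take the direct sum of $4^j$ copies of $(A_j,y_j)$ for each $j$. This uses fewer than $4^{J+1}\le p$ starting vectors. Complete them to $p$ vectors with $1\times1$ blocks $([1],[1])$, and append a zero eigenvalue whose eigenvector is orthogonal to $\mathcal X_0$. The nonzero $a_i$ are then the numbers $2\gamma x_j$, with multiplicities $4^j$. By convexity, $\sinh(2\gamma x_j/N)\le2^{1-j}\sinh(\gamma/N)$. Together with (2.2) and (2.10), this proves (3.3).

The $1\times1$ blocks force $f(1)\ne0$, so we normalize $f(1)=1$. The $\eta_i$ are the Rayleigh quotients of the filtered starting vectors. By Lemma 3.1, inequality (3.1) fails for at least $J/2$ indices $j\le J$. Fix such a $j$.

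Expand $f$ in the Chebyshev polynomials of $[0,\beta_j]$. Discrete orthogonality and the Cauchy–Schwarz inequality show that the mean of $|f|^2$ over our $d+1$ nodes is at least $\max_{[0,\beta_j]}|f|^2/(2d+1)$. So the part of $f(A_j)y_j$ outside its first component has squared norm at least
$$\frac{e^{-2z}\sinh^22z}{2d+1}\ge\frac{\sinh^2z}{2d+1},\qquad z=\gamma x_j .$$
Since $2^J\le d^{1/2}$ and $J\le2\cdot2^{J/2}\le2d^{1/4}$, we have $z\ge8d^{1/4}$. Hence $\sinh z\ge z^3/6\ge\sqrt{2d+1}$, and the squared norm is at least $1$.

The Rayleigh quotient of $f(A_j)y_j$ is therefore below $1$ by at least
$$\frac{1-\beta_j}{2}=\frac{\tanh^2x_j}{2}\ge\frac{4^{-j}}4 .$$
The $4^j$ copies contribute at least $1/4$ to the sum in (3.2). Summing over the at least $J/2$ such indices proves (3.2). □

At equal degree, $k=d$, the ratio of the bounds (3.2) and (3.3) is at least a constant times $\log^2p$. We next show that a factor of order $\log p$ in the degree always makes up the loss.

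**Theorem 3.3.** *Assume (2.1) and $p\ge2$. There is a real polynomial $f$ of degree $(12k+6)(\lceil\log_2p\rceil+1)$, depending only on $k$, $p$, $\theta_1$, $\lambda_p$, and $\lambda_{\min}$, such that $\dim f(A)\mathcal X_0=p$ and both (2.9) and (2.10) hold with $\eta$ in place of $\mu$.*

*Proof.* Normalize $\lambda_{\min}=0$ and $\lambda_p=1$. Put $M=24k+13$ and $J=\lceil\log_2p\rceil$. In this proof $q(x)=U_{M-1}(\sqrt x)$, and (2.3) is used with $M$ in place of $N$. Let $\alpha_j=2^{-j}a_1$ for $0\le j<J$, let $\alpha_J=0$, and define
$$c_j=\cosh^2(\alpha_j/M),\qquad f_j(t)=\frac{q(c_jt)}{q(c_j)},\qquad f=f_0f_1\cdots f_J .$$
We have $|q|\le q(1)=M$ on $[0,1]$, and $q$ increases on $[1,\infty)$. So $|f_j|\le1$ on $[0,1]$ and $f_j\ge1$ on $[1,\infty)$. In particular, $Z=f(A)Y$ has full rank, and
$$H(\nu):=Z^H(A/\nu-I)Z=(L/\nu-I)f^2(L)-T^H(I-A_\perp/\nu)f^2(A_\perp)T .$$

Put $b_i=\cosh^2(2a_i/M)$. Fix a set $\mathcal I$ of $m$ indices and let $\Delta=\sum_{i\le m}\log b_i$. We shall prove that
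$$\sum_{l\in\mathcal I}\log(\lambda_l/\eta_l)\le6\Delta . \tag{3.4}$$
By convexity, $6\log b_i\le\log\cosh^2(12a_i/M)\le\log\sec^2\theta_{k,i}$. Thus (3.4) implies (2.9), and hence (2.10). We estimate separately the parts of the errors below and above $1$.

*The part below $1$.* By (2.3), for $0\le t\le1\le s$,
$$(1-c_jt)f^2(t)\le\frac1{q^2(c_j)},\qquad (c_js-1)f^2(s)\ge c_j-1=\frac{\sinh^2\alpha_j}{q^2(c_j)} .$$
Hence $q^2(c_j)H(1/c_j)\ge(\sinh^2\alpha_j)I-G$. It follows that $\eta_{p+1-i}\ge1/c_j$ whenever $\alpha_j\ge a_i$. The largest such $j<J$ has $\alpha_j\le\max\{2a_i,\,2a_1/p\}$, so $\log c_j\le\log b_i+(\log b_1)/p$. Therefore
$$\sum_{l\in\mathcal I}\log\frac{\max\{\eta_l,1\}}{\eta_l}\le2\Delta . \tag{3.5}$$

*Reduction of the part above $1$ to a pencil.* For $\nu\ge1$ and $0\le t\le1$,
$$(1-t/\nu)f^2(t)\le(1-t)f_J^2(t)+1-1/\nu\le\rho(\nu),\qquad \rho(\nu)=M^{-2}+1-1/\nu .$$
Since $\rho$ increases, $(s/\nu-1)/\rho(\nu)\ge(s/\nu-1)/\rho(s)$ for all $s\ge1$, on either side of $\nu$. With $\kappa=\rho/f^2$ and $D=\kappa(L)^{1/2}$, we obtain
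$$DH(\nu)D/\rho(\nu)\ge L/\nu-(I+DGD).$$
So $\max\{\eta_l,1\}\ge\max\{\zeta_l,1\}$, where the $\zeta_l$ are the eigenvalues of the pencil $(L,\,I+DGD)$.

For $s=\cosh^2x$ with $x>0$, we have $\rho(s)\le M^{-2}+x^2\le4M^{-2}\cosh^2(Mx/2)$ and $f(s)\ge f_J(s)=\sinh(Mx)/(M\sinh x)$. Thus $\kappa(s)\le\sinh^2x/\sinh^2(Mx/2)$, and this bound decreases in $x$. Writing $g_i=\tan^2\theta_i=\sinh^2a_i$, we get
$$g_i\,\kappa(s)\le b_i-1\qquad\text{for }s\ge b_i . \tag{3.6}$$

*Estimate for the pencil.* Let $v_i$ be orthonormal eigenvectors of $G$, so that $G\le g_mI+\sum_{i<m}g_iv_iv_i^H$. Split $g_i^{1/2}Dv_i=u_i+w_i$, where $u_i$ is supported on the coordinates with $\lambda_l<b_i$ and $w_i$ on the others. Let $P$ project onto the coordinates with $\lambda_l<b_m$. By (3.6), $\|w_i\|^2\le b_i-1$ and $I+DGD\le b_mB''$, where
$$B'=I+g_mD^2P+2\sum_{i<m}u_iu_i^H,\qquad B''=B'+2\sum_{i<m}w_iw_i^H .$$
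Let $\zeta_l'$ and $\zeta_l''$ be the eigenvalues of the pencils $(L,B')$ and $(L,B'')$. Then $\lambda_l\ge\zeta_l'\ge\zeta_l''$ and $\zeta_l\ge\zeta_l''/b_m$. Since $B'\ge I$,
$$\prod_{l=1}^p\frac{\zeta_l'}{\zeta_l''}=\frac{\det B''}{\det B'}\le\prod_{i<m}(1+2\|w_i\|^2)\le\prod_{i<m}b_i^2 .$$
Consequently,
$$\sum_{l\in\mathcal I}\log\frac{\max\{\zeta_l',1\}}{\max\{\eta_l,1\}}\le\sum_{l\in\mathcal I}\log\frac{b_m\zeta_l'}{\zeta_l''}\le3\Delta . \tag{3.7}$$

Finally, let $\nu\ge b_m$. The matrix $B'$ fixes every vector that is supported on the coordinates with $\lambda_l>\nu$ and is orthogonal to those $u_i$ for which $b_i>\nu$. By the minimax principle,
$$\#\{l\in\mathcal I:\ \zeta_l'\le\nu<\lambda_l\}\le\#\{i\le m:\ b_i>\nu\}.$$
For $1\le\nu<b_m$ this holds trivially, since the right-hand side is $m$. Integrating against $d\nu/\nu$ over $[1,\infty)$ gives
$$\sum_{l\in\mathcal I}\log\frac{\lambda_l}{\max\{\zeta_l',1\}}\le\Delta .$$
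Adding this to (3.5) and (3.7) proves (3.4). □

**Corollary 3.4.** *Let $d(k,p)$ be the least $d$ with the following property: for all $A$ and $\mathcal X_0$ satisfying (2.1), some polynomial $f$ of degree at most $d$ gives a $p$-dimensional subspace $f(A)\mathcal X_0$ whose Ritz values satisfy (2.10). If $p\ge16$ and $k\ge50p$, then*
$$\frac{k}{50}\big(\lfloor\log_4p\rfloor-1\big)<d(k,p)\le(12k+6)\big(\lceil\log_2p\rceil+1\big).$$

*Proof.* The upper bound is Theorem 3.3. For the lower bound, apply Theorem 3.2 with $d=\lfloor kJ/50\rfloor\ge p$. Then $\sum_i\tan^2\theta_{k,i}\le4J\sinh^2(0.16)<J/8$, so (3.2) rules out (2.10). □

These constants are crude. They establish the order of growth, and give no separation of the two methods at practical block sizes.

## 4. Quoted Results

Call increasing sequences $\{i_l\}$, $\{j_l\}$, $\{m_l\}$, $l=1,\dots,r\le p$, in $\{1,\dots,p\}$ an *intersecting triple* if the following holds. For any complete flags $\mathcal E$, $\mathcal F$, $\mathcal G$ in $\mathbb C^p$, some $r$-dimensional subspace meets each of $\mathcal E_{i_l}$, $\mathcal F_{j_l}$, $\mathcal G_{m_l}$ in dimension at least $l$, for all $l$. Equivalently, the product of the three Schubert classes is nonzero.

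**Theorem 4.1** (Fulton [4, section 2]). *Decreasing vectors $\alpha,\beta,\gamma\in\mathbb R^p$ are the eigenvalues of three Hermitian matrices with a negative semidefinite sum if and only if $\sum_l(\alpha_{i_l}+\beta_{j_l}+\gamma_{m_l})\le0$ for every intersecting triple.*

**Theorem 4.2** (Klyachko [7]). *For Hermitian $H_1$ and $H_2$ of the same order there is a unitary $Q$ such that $\Lambda(e^{H_2/2}Q^He^{H_1}Qe^{H_2/2})=\exp\Lambda(H_1+H_2)$.*

**Theorem 4.3** (Knyazev and Argentati [10, Theorems 2.2 and 2.3]). *Under (2.1), bounds (2.8)–(2.10) hold for $k=0$, that is, for the Ritz values on $\mathcal X_0$ and with $\Theta_0=\Theta$.*

The versions of Theorem 4.3 that use only the largest angle go back to Knyazev [8].

## Conclusions

When only the number of steps and the initial angles are prescribed, the worst case of the block Lanczos method is given by the angles $\Theta_k$, and one example attains every partial sum of the resulting majorization bounds. For large $p$ and $k\ge50p$, comparison with a single subspace iterate cannot give the tangent bound without a loss of order $\log p$ in the degree. We have not determined the exact worst case when the gap is also prescribed. Corollary 2.7 gives an upper bound for that problem.
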